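# Prior-free pathwise bounds on Bayesian doubt

Claude

*Autonomous unpublished manuscript*

We bound the uncertainty that a Bayesian posterior can retain along any sample path by a statistic of the path alone. The bound has a polynomial rate and holds simultaneously for all priors with a given bound on likelihood ratios, however they spread their mass. We use it to determine which sets of models an agent can remain torn among when the data are endogenous: they are exactly the sets on which feedback can reverse every log-likelihood comparison. In particular, an agent who uses $m$ actions remains uncertain about their consequences in at most $m-1$ dimensions, whatever her prior. For exogenous data we find the sharp prior-free rate, $t^{-1/2}$, and deduce a bound on the cost of anticipated-utility behavior in dynamic decision problems.

Keywords. Misspecified learning, posterior concentration, endogenous data, anticipated utility.

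JEL classification. C11, D81, D83.

## 1. Introduction

Many arguments in economics rely on an experienced Bayesian being nearly sure of something. This is why she stops experimenting (Fudenberg and Levine (1993)), stops paying for samples (Gonçalves (2020)), and can be modeled as if she knew the parameters she is estimating (Kreps (1998)). This paper asks how much uncertainty, or *doubt*, a posterior can retain when the prior is arbitrary and the data may respond to the agent's behavior. Our main result, Theorem 1, bounds average doubt along any path by a statistic of that path. The bound does not depend on the weights in the prior, so it applies even to a prior chosen after the path has been seen.

The starting point is Fudenberg, Lanzani, and Strack (2023), henceforth FLS. Extending Diaconis and Freedman (1990), they show that on every path the posterior concentrates on the models that nearly minimize the Kullback–Leibler (KL) divergence from the empirical distribution. Their theorem places the posterior in a set. When that set is large, it does not say whether the agent is sure of one element or torn among many. Its constant also depends on the prior, and the wait before it has any force can be arbitrarily long. Theorem 1 is complementary: it controls the spread of the posterior rather than its location, at a rate that is uniform over priors.

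Theorem 2 applies this to endogenous data. It characterizes the supports of the beliefs that can persist, and shows that $d$-dimensional feedback sustains at most $d$ dimensions of doubt. Without feedback the agent is nearly certain in most periods. With one-dimensional feedback she hesitates between at most two models, even if a continuum of models fit equally well. Theorem 3 extends the bound to agents who understand that their actions affect outcomes, under any policy.

Theorems 4 and 5 give the sharp rate for independent and Markov data. They yield a general answer, for exogenous shocks, to Cogley and Sargent's (2008) question of how well anticipated utility approximates Bayesian choice. Section 6 allows infinitely many outcomes.

### 1.1 *The importance of dropping conditions on the prior*

Concentration theorems usually require the prior to put enough mass near the best models. Some such condition is needed for the agent to become *right*. Our results show that none is needed for her to become *sure*, and it is sureness that governs the value of information.

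The tendency of misspecified Bayesians to become sure of one of several equally good models appears in an example of Berk (1966). It is studied for particular priors by Grünwald and van Ommen (2017) and Yang and Zhu (2018). For a prior with finite support, it follows from applying the central limit theorem to each pair of models. That argument gives nothing for a continuum of models, and nothing that is uniform over priors. Theorem 1 shows that two-model comparisons nevertheless control all priors, at a polynomial cost in the rate.[^1]

### 1.2 *The importance of endogenous data*

Esponda and Pouzo (2016) and Esponda, Pouzo, and Yamamoto (2021) show that with endogenous data, beliefs concentrate on approximate minimizers of a weighted KL divergence. Their belief results allow any distribution over these minimizers. Fudenberg, Lanzani, and Strack (2021) and Jin (2026) obtain further restrictions when actions converge and the prior is sufficiently regular.

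When actions do not converge, doubt can last forever. Fudenberg, Romanyuk, and Strack (2017) analyze nonconvergence with two models, and Dai, Chen, and Qian (2026) give sufficient conditions for persistent doubt among finitely many models under Thompson sampling. We know of no earlier result that says which kinds of doubt can persist under general priors, or how quickly the others disappear.

[^1]: A related mechanism underlies Aizenman and Wehr's (1990) theorem that random fields can prevent phases from coexisting, and our dimension bound resembles the Gibbs phase rule. For i.i.d. data, identities such as that of Aminian et al. (2021) relate the sensitivity of a posterior to its generalization error under any fixed prior.

## 2. Setup

Let $Y$ be a set of $k\ge2$ outcomes, let $P=\Delta(Y)$, and for $\kappa>0$ let $P_\kappa=\{p\in P:p(y)\ge\kappa\text{ for all }y\}$. The agent believes that outcomes are i.i.d. and has a prior $\mu_0\in\Delta(P)$ with support $\Theta$. Let $N_t\in\mathbb R^Y$ count the outcomes in $(y_1,\dots,y_t)$, and let $f_t=N_t/t$. The posterior is

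$$\mu_t(dp)\ \propto\ \prod_{y}p(y)^{N_t(y)}\,\mu_0(dp).$$

Write $H(f,p)=\sum_y f(y)\log(f(y)/p(y))$, and let $M_\varepsilon(f)$ be the set of $p\in\Theta$ that come within $\varepsilon$ of minimizing $H(f,\cdot)$ on $\Theta$. The Euclidean norm is $|\cdot|$, total variation distance is $\|\cdot\|$, and $\succeq$ is the positive semidefinite order.

For a belief $\nu\in\Delta(P_\kappa)$, let $\Sigma(\nu)$ be the covariance matrix of the vector $\log p$, with eigenvalues $\lambda_1(\nu)\ge\dots\ge\lambda_k(\nu)$. Its range is

$$V(\nu)=\operatorname{span}\{\log p-\log p':p,p'\in\operatorname{supp}\nu\}.$$

We call $\dim V(\nu)$ the *dimension of doubt*. It is zero exactly when $\nu$ is a point mass. When $\lambda_{d+1}(\nu)$ is small, doubt is nearly confined to $d$ dimensions.

## 3. The rate at which doubt vanishes

Every prior satisfies FLS's positivity condition on its own support for some function $\phi$, because the support is compact. Their main theorem therefore implies the following.

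**Theorem A** (FLS). *For every prior $\mu_0$ and $\varepsilon\in(0,1)$ there is a constant $K$ such that $\mu_t(M_\varepsilon(f_t))\ge1-Ke^{-\varepsilon t/2}$ for every data set at which Bayes rule is defined.*

To state our result we need a measure of doubt in given directions, and a matching statistic of the path. Let $U\subseteq\mathbb R^Y$ be a nonempty set of unit vectors.

**Definition 1** (Doubt). For $\alpha\ge0$,

$$D_\alpha(\nu,U)=\sup_{u\in U}\ \min_{z:\,z\cdot u=1}\big\{\operatorname{Var}_\nu(z\cdot\log p)+\alpha|z|^2\big\}.$$

The inner minimum is the largest $\delta$ such that $\Sigma(\nu)+\alpha I\succeq\delta uu^\top$. When $\alpha=0$, it is the variance of $u\cdot\log p$ that remains after regressing on the components of $\log p$ orthogonal to $u$, and it is positive exactly when $u\in V(\nu)$. Taking $\alpha>0$ makes $D_\alpha$ larger and continuous in $\nu$. By considering the span of the first $j$ eigenvectors, we see that

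$$\lambda_j(\nu)\le D_0(\nu,U)\quad\text{if every $j$-dimensional subspace meets }U.\tag{1}$$

**Definition 2** (Lingering). For a set of dates $J$, let

$$h(J)=\max_{u\in U,\ b\in\mathbb R}\#\{t\in J:|u\cdot N_t-b|\le1\}.$$

Divide $\{0,\dots,T-1\}$ into consecutive blocks of length $L$, the last possibly shorter, and let $\tau(L)=T^{-1}\sum_{\text{blocks }J}h(J)$. The *lingering index* of the path is

$$R_T(U)=\max\big\{L^{1/3}\tau(L):L\in\{1,2,4,\dots\},\ L\le T\big\}.$$

Thus $\tau(L)$ is the fraction of time that the path spends near a hyperplane with normal in $U$, when a new hyperplane can be chosen for each block. For a random walk, $\tau(L)$ is roughly $L^{-1/2}$, and the expected index is bounded.

**Theorem 1.** *There are $C,c>0$, depending only on $k$ and $\kappa$, such that*

$$\frac1T\sum_{t<T}D_\alpha(\mu_t,U)\ \le\ C\,\alpha^{c}\,R_T(U)$$

*for every $T$, every sequence of outcomes, every prior $\mu_0\in\Delta(P_\kappa)$, every $U$, and every $\alpha\in[1/T,1]$.*

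With $\alpha=1/T$, average doubt is at most $CT^{-c}R_T(U)$. The time average cannot be removed, because at any single date a suitable prior produces any desired posterior. The next example shows why lingering is the relevant property of the path.

**Example 1.** Let the prior be supported on two models with $\log p-\log p'=su$, where $|u|=1$ and $s>0$, and let the prior log odds be $-sb$. The posterior log odds are $s(u\cdot N_t-b)$. At every date with $|u\cdot N_t-b|\le1$, doubt in direction $u$ is at least $s^2e^{-s}/4$. So $h(J)$ measures how long a well-chosen two-point prior stays undecided during $J$. Theorem 1 says that a path that quickly settles all two-way comparisons leaves little doubt under any prior. ◊

### 3.1 *Proof sketch of Theorem 1*

Regard the posterior as a function of a real vector of counts $n$. The proof is a downward induction on the dimension $j$ of doubt.

Suppose that doubt is large in $j$ dimensions at $n$, and that no further dimension of doubt appears nearby. The posterior then barely changes as the counts move a long way in a straight line orthogonal to those $j$ directions. This is a quantitative, probabilistic version of the classical fact that the null directions of a degenerate Hessian run along straight lines (Hartman and Nirenberg (1959)).

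Moving within the $j$ directions does change the posterior mean. Hence all nearby count vectors with nearly the same mean lie close to one hyperplane. Boundedly many cells cover the possible means, so these dates are controlled by $\tau(L)$.

At the remaining dates, there are $j+1$ dimensions of doubt at some nearby point $N_t+w$. The posterior at $N_t+w$ is the posterior at $N_t$ under a different prior. Because the induction hypothesis covers *all* priors, it controls these dates too. The exponent $c$ that results is very small, and we do not claim that it is sharp.

### 3.2 *Implications of Theorem 1*

Fix $\eta>0$ and a nonempty $\mathcal P\subseteq P_\eta$. The data are *generated by $\mathcal P$* if, for some filtration $(\mathcal F_t)$ to which they are adapted, the law $p_t^*$ of $y_{t+1}$ given $\mathcal F_t$ always lies in $\mathcal P$. For example, $\mathcal P$ may contain one distribution for each action of the agent or of an opponent. Let $d$ be the affine dimension of $\mathcal P$, and let

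$$U(\mathcal P)=\{u:|u|=1,\ u\cdot p^*\ge0\text{ for all }p^*\in\mathcal P\}.$$

**Definition 3.** A belief $\nu$ supported in some $P_\kappa$ is *reversible* if for each nonzero $u\in V(\nu)$ there is $p^*\in\mathcal P$ with $u\cdot p^*<0$.

When $u=\log p-\log p'$, we have $u\cdot p^*=H(p^*,p')-H(p^*,p)$. Reversibility thus requires that feedback be able to favor either side of every comparison between models, and of every nontrivial linear combination of comparisons. It depends on $\nu$ only through its support. A *long-run distribution of beliefs* is a weak limit point of $T^{-1}\sum_{t<T}\delta_{\mu_t}$.

**Theorem 2.**

*(i) There are $C,c>0$, depending only on $k$ and $\kappa$, such that for all data generated by $\mathcal P$, all $T$, and all $\alpha\in[1/T,1]$,*

$$\mathbb E\Big[\sup_{\mu_0\in\Delta(P_\kappa)}\frac1T\sum_{t<T}D_\alpha(\mu_t,U(\mathcal P))\Big]\le\frac{C\alpha^c}{\eta}.$$

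*In particular,*

$$\mathbb E\Big[\sup_{\mu_0\in\Delta(P_\kappa)}\frac1T\sum_{t<T}\lambda_{d+1}(\mu_t)\Big]\le\frac{C}{\eta T^{c}}.$$

*(ii) If the data are generated by $\mathcal P$, then with probability one the following holds. For every prior that gives positive probability to the relative interior of $P$, every long-run distribution of beliefs is concentrated on reversible beliefs. These have at most $d$ dimensions of doubt.*

*(iii) Conversely, let $\nu$ be reversible and let $\mu_0=\nu$. There is a rule for choosing $p_t^*\in\mathcal P$ as a function of $\mu_t$ such that, almost surely, every long-run distribution of beliefs is concentrated on beliefs equivalent to $\nu$.*

Part (ii) places no bound on likelihood ratios. When $d=0$, it says that every such agent is nearly certain in almost all periods. When $d=1$, the following corollary applies, because a line contains at most two vectors of log probabilities.

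**Corollary 1.** *Let $\omega(\nu)=\inf_{q,q'\in P}\int\min\{\|p-q\|,\|p-q'\|\}\,d\nu(p)$. If the data are generated by $\mathcal P$ and $d\le1$, there are $C,c>0$, depending only on $k,\kappa,\eta$, such that*

$$\mathbb E\Big[\sup_{\mu_0\in\Delta(P_\kappa)}\frac1T\sum_{t<T}\omega(\mu_t)\Big]\le CT^{-c}.$$

**Example 2.** Let $Y=\{1,2,3\}$ and $\Theta=\{p:p(1)p(2)p(3)=1/30\}$. This is a closed curve of models that all fit the uniform distribution $f$ equally well. If $f_t\to f$, then eventually $M_\varepsilon(f_t)=\Theta$, so Theorem A imposes no restriction.

If $\mathcal P=\{f\}$, the posterior is close to a point mass in most periods. If $\mathcal P$ has two elements, it is close to a distribution on at most two models in most periods. If $\mathcal P$ has three elements whose convex hull contains $f$ in its interior, the prior is reversible, and feedback can keep the posterior spread over the whole curve. ◊

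## 4. Action-dependent models

Now suppose the agent knows that her actions matter. At date $t$ she chooses $a_t$ from a set $A$ of $m$ actions, and $y_{t+1}$ is drawn from $p^*_{a_t}\in P_\eta$. Her prior is on $P_\kappa^A$ and may link the actions in any way. Her policy is arbitrary, so she may abandon an action or return to it after long gaps.

Doubt about unused actions need not vanish, so the result concerns the actions currently in use. For $S\subseteq A$, let $\mu_t^S$ be the marginal belief about $(p_a)_{a\in S}$. Define $D_0$ and $\lambda_j$ using the vector $(\log p_a(y))_{a\in S,\,y\in Y}$, and let $U_S$ be the set of unit vectors $(u_a)_{a\in S}$ with $u_a\cdot p_a^*\ge0$ for all $a\in S$.

**Theorem 3.** *There are $C,c>0$, depending only on $m,k,\kappa,\eta$, with the following property. For every $T$, each date $t$ can be assigned an interval of at least $T^c/2$ dates that contains $t$ and is determined by the sequence of actions. If $A_t$ is the set of actions used in that interval, then under every policy,*

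$$\mathbb E\Big[\sup_{\mu_0}\frac1T\sum_{t<T}\lambda_{|A_t|}\big(\mu_t^{A_t}\big)\Big]\ \le\ \mathbb E\Big[\sup_{\mu_0}\frac1T\sum_{t<T}D_0\big(\mu_t^{A_t},U_{A_t}\big)\Big]\ \le\ CT^{-c}.$$

The supremum is over all priors on $P_\kappa^A$, holding the realized history fixed. In most periods, then, doubt about the actions in use is nearly confined to one dimension fewer than the number of those actions.

## 5. Exogenous data and subjectively Markovian environments

Return to the setting of Section 2. If the data are exogenous and the prior is fixed in advance, a different argument gives the sharp rate at each date, with no bound on likelihood ratios. Let $q_t=\int p\,d\mu_t(p)$ and

$$\chi_t=\sum_y\frac{\operatorname{Var}_{\mu_t}p(y)}{q_t(y)}.$$

**Theorem 4.** *Let $\mu_0$ give positive probability to the relative interior of $P$. If the outcomes are independent, with possibly different laws in $P_\eta$, then*

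$$\mathbb E\chi_t\le\binom k2\frac1{\sqrt{2\eta(t+1)}}.$$

*Moreover, the unweighted average of $\chi_t$ over all count vectors with total $t$ is at most $\binom k2\frac{k-1}{t+k-1}$.*

The order $t^{-1/2}$ cannot be improved. If a fair coin is observed by an agent who puts equal weight on biases $1/4$ and $3/4$, then $\chi_t=1/4$ whenever the counts are tied, and at even dates a tie has probability of order $t^{-1/2}$.

Suppose next that the agent believes that outcomes follow a Markov chain with an unknown transition matrix $\pi$, starting from a given $y_0$.

**Theorem 5.** *Suppose all transition probabilities in the support of the prior are at least $\kappa$, and the data follow a Markov chain whose transition probabilities are at least $\eta$. There is $C$, depending only on $k,\kappa,\eta$, such that*

$$\mathbb E\sum_{w,y}\operatorname{Var}_{\mu_t}\pi(y|w)\le\frac{C}{\sqrt{t+1}}.$$

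*Anticipated utility.* Consider a dynamic decision problem in which actions do not affect outcomes. Each period's payoff lies in $[0,1]$ and may depend on all actions and outcomes so far, which allows for state variables such as wealth. The agent maximizes the discounted average payoff with discount factor $\beta<1$, and we assume that optimal plans exist.

An anticipated-utility agent takes the first action of a plan that would be optimal if the posterior mean $\bar\pi_t$ were known to be the truth. Let $\operatorname{Loss}_t$ be the fall in Bayesian value from taking this action and continuing optimally. Let

$$v_t=\int\max_w\Big(\sum_y|\pi(y|w)-\bar\pi_t(y|w)|\Big)^2d\mu_t(\pi),$$

where an i.i.d. model is treated as a matrix with equal rows.

**Proposition 1.** *In every such problem, $\operatorname{Loss}_t\le\beta v_t/(1-\beta)^2$. Under the hypotheses of Theorem 4 or Theorem 5,*

$$\mathbb E[\operatorname{Loss}_t]\le\frac{C\beta}{(1-\beta)^2\sqrt{t+1}},$$

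*where $C$ depends on neither the prior nor the decision problem. The order $t^{-1/2}$ is sharp.*

FLS's result on anticipated utility uses the maximum likelihood estimate. It covers static choices with a one-dimensional parameter and a strongly concave log-likelihood.

## 6. Infinite outcome spaces

The proof of Theorem 1 uses only that there is a finite-dimensional sufficient statistic. Let $Y$ be arbitrary, and suppose the agent's models have log densities $x\cdot\xi(y)+g(y)$, with $x$ in a compact set $X\subseteq\mathbb R^k$. Define doubt using $x$ in place of $\log p$. Write $\xi_t=\xi(y_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Proposition 2.** *Suppose that for all $t$, $\mathbb E_te^{|\xi_{t+1}|}\le K$, $\mathbb E_t[\xi_{t+1}\xi_{t+1}^\top]\succeq\eta I$, and $u\cdot\mathbb E_t\xi_{t+1}\ge0$ for all $u\in U$. There are $C,c>0$, depending only on $k,K,\eta$ and the diameter of $X$, such that*

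$$\mathbb E\Big[\sup_{\mu_0\in\Delta(X)}\frac1T\sum_{t<T}D_{1/T}(\mu_t,U)\Big]\le CT^{-c}.$$

For example, let the prior be any distribution on a compact set of nondegenerate normal laws, and let the truth switch endogenously among $m$ such laws. Taking $\xi(y)$ to be a small multiple of $(1,y,y^2)$, doubt is again nearly confined to $m-1$ dimensions in most periods.

## 7. Conclusion

Where a Bayesian's beliefs go depends on her prior, but the doubt she can retain is limited by the data alone. It survives only in directions in which the cumulative evidence lingers. With noisy data, these are the directions that feedback can push both ways.

Two questions are left open. One is the best exponent in Theorems 1–3. The other is whether the dimension bound holds for models with no finite-dimensional sufficient statistic.

## Appendix

### A.1 *Properties of exponential tilts*

Let $X\subseteq\mathbb R^k$ be compact with diameter at most 1, and let $\nu\in\Delta(X)$. For $n\in\mathbb R^k$, let $\nu_n(dx)\propto e^{n\cdot x}\nu(dx)$. Denote its mean by $\bar x(n)$, its covariance by $\Sigma(n)\preceq I$, and the eigenvalues of $\Sigma(n)$ by $\lambda_j(n)$, with $\lambda_{k+1}=0$. For a matrix $Q$, write $Q[z]=z^\top Qz$.

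**Lemma 1.** *For $n,n',w\in\mathbb R^k$, a unit vector $v$, and $s\ge0$:*

*(a) $\Sigma(n+w)\succeq e^{-|w|}\Sigma(n)$.*

*(b) $v\cdot(\bar x(n+sv)-\bar x(n))\ge(1-e^{-s})\Sigma(n)[v]$.*

*(c) $\|\nu_{n+sv}-\nu_n\|\le\int_0^s\Sigma(n+s'v)[v]^{1/2}\,ds'$.*

*(d) If $\|\nu_{n'}-\nu_n\|\le\theta<1$, then $|\bar x(n')-\bar x(n)|\le\theta$, and there is $Q\succeq0$ with $\Sigma(n)-\theta I\preceq Q\preceq\Sigma(n)$ and $Q\preceq\Sigma(n')$.*

*Proof.* The density of $\nu_{n+w}$ with respect to $\nu_n$ is at least $e^{-|w|}$, and $\Sigma(n)[z]=\min_b\int(z\cdot x-b)^2d\nu_n$. This gives (a).

The derivative of $v\cdot\bar x(n+sv)$ in $s$ is $\Sigma(n+sv)[v]$, so (b) follows from (a). The logarithmic derivative in $s$ of the density of $\nu_{n+sv}$ is $v\cdot(x-\bar x(n+sv))$, so (c) follows from Cauchy–Schwarz.

In (d), the bound on the means follows from the bound on the diameter. Let $Q[z]=\min_b\int(z\cdot x-b)^2\,d(\nu_n\wedge\nu_{n'})$. This quadratic form lies below both covariances. The minimizing $b$ satisfies $|z\cdot x-b|\le|z|$ on $X$, and $\nu_n-\nu_n\wedge\nu_{n'}$ has mass at most $\theta$. Hence $\Sigma(n)[z]\le Q[z]+\theta|z|^2$. □

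Fix $U$ and define

$$G_j(\delta,\alpha)=\big\{n:\ \lambda_j(n)\ge\delta\ \text{ and }\ \Sigma(n)+\alpha I\succeq\delta uu^\top\text{ for some }u\in U\big\}.$$

**Lemma 2.** *Let $1\le j\le k$, $\delta\in(0,1]$, $r\ge1$, $\delta'=\delta^3/(400r)^2$, and $0<\alpha\le\zeta\le\delta'$. If $n\in G_j(\delta,\alpha)$, then at least one of the following holds:*

*(A) $n\in G_{j+1}(\zeta,\alpha)$.*

*(B) Some point within distance $r$ of $n$ belongs to $G_{j+1}(\delta',\zeta)$.*

*(C) There is $u\in U$ such that $|u\cdot(n'-n)|\le1$ whenever $|n'-n|\le r$ and $|\bar x(n')-\bar x(n)|\le\delta/20$.*

*Proof.* Suppose (A) and (B) fail. Take $u\in U$ with $\Sigma(n)+\alpha I\succeq\delta uu^\top$. Let $V$ be the span of the first $j$ eigenvectors of $\Sigma(n)$, and write $z=z_V+z_\perp$ for the decomposition along $V$ and $V^\perp$.

Since (A) fails, $\Sigma(n)[z]\le\zeta|z|^2$ on $V^\perp$. Evaluating $\Sigma(n)+\alpha I\succeq\delta uu^\top$ at $u_\perp$ gives

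$$|u_\perp|^2\le2\zeta/\delta.\tag{2}$$

Call $n'$ *close* if $|n'-n|\le r$ and $\|\nu_{n'}-\nu_n\|\le\delta/20$.

*Step 1: if $n'$ is close, then $\lambda_{j+1}(n')<\delta'$.* Take $Q$ from Lemma 1(d). Then $Q[z_V]\ge(\delta/2)|z_V|^2$ and $Q[z_\perp]\le\zeta|z|^2$. Because $Q[\cdot]^{1/2}$ is a seminorm and $Q\preceq\Sigma(n')$,

$$\sqrt{\delta/2}\,|z_V|\le\Sigma(n')[z]^{1/2}+\sqrt\zeta\,|z|\qquad\text{for all }z.\tag{3}$$

By (2) and (3),

$$|u\cdot z|\le|z_V|+|u_\perp||z|\le\sqrt{2/\delta}\,\big(\Sigma(n')[z]^{1/2}+2\sqrt\zeta\,|z|\big).$$

Cauchy–Schwarz now gives $\Sigma(n')+\zeta I\succeq(\delta/10)uu^\top\succeq\delta'uu^\top$. Since (B) fails, $\lambda_{j+1}(n')<\delta'$.

*Step 2: every point $n+w$ with $w\in V^\perp$ and $|w|\le r$ is close.* This is trivial if $j=k$. Otherwise, let $n'$ be close and let $W$ be the span of the last $k-j$ eigenvectors of $\Sigma(n')$. For $z\in W$, Step 1 and (3) give

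$$|z_V|\le\sqrt{8\delta'/\delta}\,|z|\le|z|/2.$$

The projection from $W$ to $V^\perp$ is therefore injective, and so it is onto. Each unit vector $e\in V^\perp$ thus equals $z-z_V$ for some $z\in W$ with $|z|\le2$. Hence

$$\Sigma(n')[e]^{1/2}\le\sqrt{\delta'}\,|z|+|z_V|\le8\sqrt{\delta'/\delta}=\frac{\delta}{50r}.$$

Now move along $n+se$ for $0\le s\le r$. As long as the points are close, Lemma 1(c) gives $\|\nu_{n+se}-\nu_n\|\le\delta/50$. This distance is continuous in $s$, so it never reaches $\delta/20$.

*Step 3: (C) holds.* Let $|n'-n|\le r$ and $|\bar x(n')-\bar x(n)|\le\delta/20$. Write $n'=n+w+sv$, with $w\in V^\perp$, $v\in V$ a unit vector, and $s\ge0$. By Step 2 and Lemma 1(d),

$$\Sigma(n+w)[v]\ge\delta/2\qquad\text{and}\qquad|\bar x(n')-\bar x(n+w)|\le\delta/10.$$

Lemma 1(b) then gives $1-e^{-s}\le1/5$, so $s\le1/2$. By (2), $|u\cdot(n'-n)|\le s+r\sqrt{2\delta'/\delta}\le1$. □

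### A.2 *Proof of Theorem 1*

We prove a more general statement, which is also used for Theorem 3 and Proposition 2.

**Theorem 1′.** *Let $X\subseteq\mathbb R^k$ be compact with diameter at most $B$, where $B\ge1$. Let $N_0,\dots,N_{T-1}\in\mathbb R^k$ have increments of norm at most 1, and let $\mathcal T\subseteq\{0,\dots,T-1\}$. Define $h$ and $\tau$ by counting only dates in $\mathcal T$, and let $R$ be the larger of 1 and the resulting lingering index. There are $C_0,c>0$, depending only on $k$, such that for all $\nu\in\Delta(X)$ and $\alpha\in[1/T,1]$,*

$$\frac1T\sum_{t\in\mathcal T}D_\alpha(\nu_{N_t},U)\le(2B)^{C_0}\alpha^cR.$$

Theorem 1 is the case in which $X=\{\log p:p\in P_\kappa\}$ and $\mathcal T$ contains all dates. In that case $R_T(U)\ge\tau(1)=1$.

*Proof.* Replace $x$ by $x/B$ and $N_t$ by $n_t=BN_t$. The posteriors are unchanged, $X$ now has diameter at most 1, and doubt falls by a factor of at most $B^2$. We continue to compute $\tau$ from $(N_t)$. Below, $C$ denotes quantities bounded by a power of $2B$ whose exponent depends only on $k$. Let

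$$\rho_j(\delta,\alpha)=\sup_{\nu\in\Delta(X)}\frac1T\,\#\{t\in\mathcal T:n_t\in G_j(\delta,\alpha)\},$$

where $G_j$ is computed from $\nu$. Note that $\rho_{k+1}=0$.

*A recursion.* Let $L\le T$ be a power of 2, let $r=BL$, and let $\delta,\delta',\zeta,\alpha$ be as in Lemma 2. We claim that

$$\rho_j(\delta,\alpha)\le\rho_{j+1}(\zeta,\alpha)+(3r)^k\rho_{j+1}(\delta'/3,\zeta)+(81/\delta)^k\,\tau(L).\tag{4}$$

Fix $\nu$ and classify the dates counted on the left by Lemma 2. The dates of type (A) contribute at most the first term.

For type (B), fix a set of at most $(3r)^k$ points that comes within distance 1 of every point in the ball of radius $r$ about the origin. By Lemma 1(a), each date of type (B) has $n_t+w\in G_{j+1}(\delta'/3,\zeta)$ for some $w$ in this set. Since $\nu_{n_t+w}=(\nu_w)_{n_t}$ and $\nu_w\in\Delta(X)$, each $w$ contributes at most $\rho_{j+1}(\delta'/3,\zeta)$.

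For type (C), partition the convex hull of $X$ into at most $(81/\delta)^k$ cells of diameter at most $\delta/20$. Consider the dates of type (C) in a block $J$ whose means $\bar x(n_t)$ lie in a given cell, and let $t_0$ be one of them. All of them satisfy $|n_t-n_{t_0}|\le r$. So for a single $u\in U$, all of them satisfy $|u\cdot(N_t-N_{t_0})|\le1/B\le1$. There are thus at most $h(J)$ such dates. Summing over cells and blocks proves (4).

*Solving the recursion.* We show by downward induction that for each $j$ there are $g\ge1$ and $c\in(0,1]$, depending only on $j$ and $k$, such that

$$\rho_j(\delta,\alpha)\le CR\,\delta^{-g}\alpha^c\qquad\text{for all }\delta\in(0,1],\ \alpha\in[1/T,1].\tag{5}$$

This is trivial for $j=k+1$. Suppose it holds for $j+1$ with exponents $g,c$. Set

$$\zeta=\alpha^{c/(2g)},\qquad\gamma=\frac{c}{2(k+2g)},$$

and let $L$ be the largest power of 2 not exceeding $\zeta^{-\gamma}$. Then $\zeta\ge\alpha$ and $1\le L\le T$.

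If $\zeta\le\delta'$, the three terms in (4) are at most

$$CR\,\alpha^{c/2},\qquad CR\,\delta^{-3g}L^{k+2g}\zeta^c\le CR\,\delta^{-3g}\zeta^{c/2},\qquad CR\,\delta^{-k}\zeta^{\gamma/3}.$$

Hence $\rho_j(\delta,\alpha)\le CR\,\delta^{-\max\{k,3g\}}\zeta^{\gamma/3}$. If instead $\zeta>\delta'$, then $L^2\le\zeta^{-1/2}$ implies $\delta^{-3}\zeta^{1/2}>(400B)^{-2}$, and the same bound holds because $\rho_j\le1$. This proves (5) for $j$.

*Conclusion.* Take the exponents for $j=1$ and let $\delta=\alpha^{c/(2g)}\ge\alpha$. If $D_\alpha(\nu_{n_t},U)>2\delta$, then $\lambda_1(n_t)\ge2\delta-\alpha\ge\delta$, and so $n_t\in G_1(\delta,\alpha)$. Since $D_\alpha\le2$,

$$\frac1T\sum_{t\in\mathcal T}D_\alpha(\nu_{n_t},U)\le2\delta+2\rho_1(\delta,\alpha)\le CR\,\alpha^{c/(2g)}.\qquad\square$$

### A.3 *Noisy paths do not linger*

The next lemma is a discrete form of Tanaka's formula for local time, made uniform over hyperplanes. Let $(N_t)$ be an adapted process in $\mathbb R^k$ whose increments $\xi_{t+1}=N_{t+1}-N_t$ have norm at most 1. Conditional expectations $\mathbb E_t$ are taken under regular conditional laws. For an interval of dates $J$ and $\ell\ge1$, let

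$$\Gamma(J,\ell)=\sup_{u,b}\ \sum_{t\in J}\mathbf 1\{|u\cdot N_t-b|\le\ell\}\ \mathbb E_t\big[(u\cdot\xi_{t+1})^2\big].$$

The supremum is over $b\in\mathbb R$ and the unit vectors $u$ that satisfy $u\cdot\mathbb E_t\xi_{t+1}\ge0$ for all $t\in J$ on the realized path. It is zero if there are none.

**Lemma 3.** *If $J$ has at most $L$ dates, then $\Gamma(J,\ell)$ is bounded by a random variable with expectation at most $C\ell^2\sqrt{L\log(2L)}$, where $C$ depends only on $k$.*

*Proof.* Since $\Gamma\le L$, we may assume $\ell\le L$. We may also take $J=\{0,\dots,L-1\}$, $N_0=0$, and $|b|\le2L$.

Let $\varphi$ be the continuously differentiable convex function that vanishes to the left of $-\ell-1$, has second derivative 1 on $[-\ell-1,\ell+1]$, and is affine to the right. Then $0\le\varphi'\le4\ell$, and $0\le\varphi\le8\ell^2$ on $(-\infty,\ell+1]$.

Put $S_t=u\cdot N_t-b$. Whenever $u\cdot\mathbb E_t\xi_{t+1}\ge0$,

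$$\mathbb E_t\varphi(S_{t+1})-\varphi(S_t)\ge\tfrac12\,\mathbf 1\{|S_t|\le\ell\}\,\mathbb E_t\big[(u\cdot\xi_{t+1})^2\big].$$

Let $M_t(u,b)=\sum_{s<t}\big(\varphi(S_{s+1})-\mathbb E_s\varphi(S_{s+1})\big)$. Summing the inequality up to the last date in $J$ with $|S_t|\le\ell$ gives

$$\Gamma(J,\ell)\le16\ell^2+2\sup_{|u|=1,\ |b|\le2L}\ \max_{t\le L}|M_t(u,b)|.$$

For each fixed $(u,b)$, $M_t$ is a martingale with increments bounded by $8\ell$. Changing $u$ and $b$ by at most $L^{-2}$ each changes $M_t$ by at most $16\ell$. A net of that mesh has at most $CL^{2k+3}$ points. Azuma's inequality and a union bound over the net and the dates show that the supremum has expectation at most $C\ell\sqrt{L\log(2L)}$. □

### A.4 *Proof of Theorem 2*

(i) For $u\in U(\mathcal P)$, we have $u\cdot\mathbb E_t\xi_{t+1}=u\cdot p_t^*\ge0$ and $\mathbb E_t[(u\cdot\xi_{t+1})^2]=\sum_yp_t^*(y)u(y)^2\ge\eta$. So $h(J)\le\Gamma(J,1)/\eta$. There are at most $2T/L$ blocks of length $L$, and Lemma 3 gives

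$$\mathbb E\,R_T(U(\mathcal P))\le\sum_{L=1,2,4,\dots}L^{1/3}\,\frac C\eta\sqrt{\frac{\log(2L)}L}\le\frac{C'}\eta.\tag{6}$$

The first bound now follows from Theorem 1.

Every $(d+1)$-dimensional subspace contains a unit vector $u$ for which $u\cdot p^*$ is constant on $\mathcal P$, and one of $\pm u$ lies in $U(\mathcal P)$. The second bound therefore follows from (1), with $\alpha=1/T$. The same observation shows that reversible beliefs have $\dim V(\nu)\le d$.

(ii) Fix $\kappa$ and an integer $n$, and divide time into windows of length $n$. Let $W_i$ be the supremum, over all beliefs in $\Delta(P_\kappa)$ that could be held at the start of window $i$, of the average of $D_{1/n}(\cdot,U(\mathcal P))$ over that window.

The $W_i$ are uniformly bounded. By (i), their conditional expectations at the start of the window are at most $Cn^{-c}/\eta$. The strong law for martingale differences gives, almost surely,

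$$\limsup_{T\to\infty}\ \sup_{\mu_0\in\Delta(P_\kappa)}\frac1T\sum_{t<T}D_{1/n}(\mu_t,U(\mathcal P))\le\frac{C}{\eta n^{c}}.$$

It also gives $f_t\in P_{\eta/2}$ for all large $t$. Fix a path on which these statements hold for all $n$ and all rational $\kappa$.

Let $\mu_0\in\Delta(P_\kappa)$, and let $\Lambda$ be a long-run distribution of beliefs. Since $D_{1/n}$ is continuous and at least $D_0$, we have $\int D_0(\nu,U(\mathcal P))\,d\Lambda(\nu)\le Cn^{-c}/\eta$ for every $n$. Thus $V(\nu)\cap U(\mathcal P)=\emptyset$ for $\Lambda$-almost every $\nu$, which is reversibility.

Now let $\mu_0$ be any prior whose support contains a strictly positive $p^\circ$. If $f\in P_{\eta/2}$ and $p\in M_{1/2}(f)$, then for every $y$,

$$-\tfrac\eta2\log p(y)\le-\log\min_{y'}p^\circ(y')+\tfrac12.$$

So for some rational $\kappa>0$, we have $M_{1/2}(f_t)\subseteq P_\kappa$ for all large $t$, and Theorem A gives $\mu_t(P_\kappa)\to1$. The conditional belief $\mu_t(\cdot\mid P_\kappa)$ is the posterior of the prior $\mu_0(\cdot\mid P_\kappa)$. The two priors therefore have the same long-run distributions of beliefs.

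(iii) This is a standard Lyapunov argument. Let $V=V(\nu)$, which we may assume is nonzero, and let $X_t$ be the projection of $N_t$ on $V$. Then $\mu_t(dp)\propto e^{X_t\cdot\log p}\nu(dp)$, and $\mu_t$ determines $X_t$.

By compactness of the unit sphere, there are $\gamma>0$ and a finite subset of $\mathcal P$ from which we can always choose $p_t^*$ with $X_t\cdot p_t^*\le-\gamma|X_t|$. Under this rule, Taylor's theorem gives

$$\mathbb E_t|X_{t+1}|^2-|X_t|^2\le1-2\gamma|X_t|,$$

$$\mathbb E_t|X_{t+1}|^3-|X_t|^3\le3+3|X_t|-3\gamma|X_t|^2.$$

The second inequality implies $\sum_{t<T}\mathbb E|X_t|^2=O(T)$, so the martingale part of $|X_T|^2$ is $o(T)$ almost surely. The first then gives $\limsup_T T^{-1}\sum_{t<T}|X_t|\le1/(2\gamma)$ almost surely.

For every $K$, each long-run distribution thus gives probability at least $1-1/(2\gamma K)$ to the compact set of tilts of $\nu$ by vectors of norm at most $K$. All of these tilts are equivalent to $\nu$. □

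### A.5 *Proof of Corollary 1*

By Theorem 2(i) and Jensen's inequality, it suffices to show that $\omega(\nu)\le C\lambda_2(\nu)^{1/4}$ on $\Delta(P_\kappa)$.

Let $\bar x$ be the mean of $x=\log p$, and let $v$ be a first unit eigenvector of $\Sigma(\nu)$. Write $x=\bar x+sv+e$ with $e\perp v$. Both $|s|$ and $|e|$ are at most the diameter $B$ of $\log P_\kappa$, and $\int|e|^2d\nu\le k\lambda_2(\nu)$.

On $[-B,B]$, the function $F(s)=\sum_y\exp(\bar x(y)+sv(y))$ has $F''\ge\kappa e^{-B}$. Since $p$ sums to one, $|F(s)-1|\le C|e|$. Split $[-B,B]$ into at most two intervals on which $F$ is monotone, and let $s_i$ minimize $|F-1|$ on interval $i$. For $s$ in that interval,

$$\tfrac12\kappa e^{-B}(s-s_i)^2\le|F(s)-F(s_i)|\le2|F(s)-1|.$$

So $x$ is within $C|e|^{1/2}$ of one of the points $\bar x+s_iv$. Exponentiating and normalizing is a Lipschitz map into $P$, and $\int|e|^{1/2}d\nu\le(k\lambda_2(\nu))^{1/4}$. □

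### A.6 *Proof of Theorem 3*

Every $|S|$-dimensional subspace of $\mathbb R^{S\times Y}$ contains a unit vector $u$ for which $u_a\cdot p_a^*$ is the same for all $a\in S$. The first inequality therefore follows from (1).

Let $c_0$ be an exponent for which Theorem 1′ holds in all dimensions up to $mk$, and fix an integer $K\ge\max\{2,4/c_0\}$. Let $\ell_0=\lfloor T^{K^{-m}}\rfloor$ and $\ell_{i+1}=\ell_i^K$, so that $\ell_m\le T$. For $i=0,\dots,m$, partition all dates into consecutive *level-$i$ blocks* of length $\ell_i$. These partitions are nested.

The set of actions used in the level-$i$ block containing $t$ is nonempty and weakly increasing in $i$. Hence there is a least $i(t)<m$ for which it is the same at levels $i(t)$ and $i(t)+1$. Assign to $t$ its level-$i(t)$ block.

Fix $i<m$ and a level-$(i+1)$ block $J$. Let $S$ be the set of actions used in $J$, and let $\mathcal T=\{t\in J:i(t)=i\}$. Then $A_t=S$ on $\mathcal T$. During $J$, the belief $\mu_t^S$ is an exponential tilt of its initial value by the new counts of action–outcome pairs. Theorem 1′ gives, for every prior,

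$$\frac1{\ell_{i+1}}\sum_{t\in\mathcal T}D_0(\mu_t^S,U_S)\le C\ell_{i+1}^{-c_0}R,\tag{7}$$

where $R$ is computed from $U_S$ and the dates in $\mathcal T$.

To bound $R$, let $N_t$ count all action–outcome pairs, include $a_t$ in $\mathcal F_t$, and extend vectors in $U_S$ by zero. Take an interval $J'\subseteq J$, a vector $u\in U_S$, and $b\in\mathbb R$. The conditional drift of $u\cdot N_t$ is nonnegative throughout $J'$.

Choose $a\in S$ with $|u_a|^2\ge1/m$. Suppose $t\in\mathcal T\cap J'$ and $|u\cdot N_t-b|\le1$. The level-$i$ block of $t$ uses every action in $S$, so it contains a date $s$ with $a_s=a$. At that date,

$$|u\cdot N_s-b|\le\ell_i\qquad\text{and}\qquad\mathbb E_s[(u\cdot\xi_{s+1})^2]\ge\eta/m.$$

At most two level-$i$ blocks meet $J'$ without being contained in it. Hence

$$h(J')\le\ell_i\Big(2+\frac m\eta\,\Gamma(J',\ell_i)\Big).$$

The right side involves neither $S$ nor $\mathcal T$. Lemma 3 and the summation in (6) give $\mathbb ER\le C\ell_i^3$. The expectation of the right side of (7) is therefore at most $C\ell_i^{3-Kc_0}\le C/\ell_0$.

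At most $2T/\ell_{i+1}$ level-$(i+1)$ blocks meet $\{0,\dots,T-1\}$. Summing over these blocks and over $i<m$ proves the theorem with $c=K^{-m}$. □

### A.7 *Proof of Theorem 4*

The proof adapts the monotonicity idea in Erdős's (1945) bound for sums of random signs. Let $Z(n)=\int\prod_yp(y)^{n(y)}d\mu_0(p)>0$, let $e_y$ be the coordinate vectors, and define the stochastic matrix

$$K_{yz}(n)=\frac{Z(n+e_y+e_z)}{Z(n+e_y)}.$$

At $n=N_t$, it equals $\operatorname{diag}(q_t)^{-1}\int pp^\top d\mu_t$. Its eigenvalues are therefore nonnegative, one of them is 1, and the others sum to $\chi_t$. The sum of its $2\times2$ principal minors is the sum of the pairwise products of its eigenvalues. Thus

$$\chi_t\le\sum_{\{y,z\}}\Delta_{yz}(N_t),\qquad\text{where }\ \Delta_{yz}=K_{yy}K_{zz}-K_{yz}K_{zy}\ge0.\tag{8}$$

Fix $y\ne z$, and let $s(n)=Z(n+e_y)/(Z(n+e_y)+Z(n+e_z))\in[0,1]$. Then

$$s(n+e_y)-s(n+e_z)=\frac{\Delta_{yz}(n)}{(K_{yy}+K_{yz})(K_{zy}+K_{zz})}\ge\Delta_{yz}(n).$$

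The left side telescopes along any line of count vectors in the direction $e_y-e_z$. So $\Delta_{yz}$ sums to at most 1 along each such line.

There are $\binom{t+k-2}{k-2}$ such lines among the $\binom{t+k-1}{k-1}$ count vectors with total $t$. Together with (8), this proves the second claim.

For the first claim, generate each outcome as follows. With probability $2\eta$, toss a fair coin between $y$ and $z$. Otherwise, draw from the residual distribution. Condition on the dates of the tosses, of which there are $M\sim\operatorname{Bin}(t,2\eta)$, and on all the other outcomes.

Then $N_t$ lies on a single line, and no point has probability greater than $2^{-M}\binom{M}{\lfloor M/2\rfloor}\le(M+1)^{-1/2}$. Hence

$$\mathbb E\Delta_{yz}(N_t)\le\mathbb E\big[(M+1)^{-1/2}\big]\le\big(\mathbb E[(M+1)^{-1}]\big)^{1/2}\le(2\eta(t+1))^{-1/2}.\qquad\square$$

### A.8 *Proof of Theorem 5*

Fix $o\in Y$. For each $w\in Y$, let $b_w\in P$ be given by $b_w(y)\propto\pi(y|w)\pi(o|y)$.

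Consider the $n_w$ odd dates $s<t$ with $y_{s-1}=w$ and $y_{s+1}=o$, and condition on the outcomes at all other dates up to $t$. By the Markov property, the $n_w$ remaining outcomes are independent with laws in $P_{\eta^2}$. The agent's likelihood is $\prod_sb_w(y_s)$ times a function of $\pi$ that does not involve them.

Absorb that function into the prior. Theorem 4 holds for every prior, so

$$\mathbb E\sum_y\operatorname{Var}_{\mu_t}b_w(y)\le C\,\mathbb E\big[(n_w+1)^{-1/2}\big].$$

Given the history to date $4i$, the event $\{y_{4i+2}=w,\ y_{4i+4}=o\}$ has probability at least $\eta^2$. So $n_w$ stochastically dominates $\operatorname{Bin}(\lfloor t/4\rfloor,\eta^2)$, and the right side is at most $C/\sqrt{t+1}$.

It remains to show that $\pi$ is a Lipschitz function of $(b_w)_{w\in Y}$. The positive matrix

$$W(w,y)=\frac{b_w(y)}{b_w(o)}=\frac{\pi(y|w)\,\pi(o|y)}{\pi(o|w)\,\pi(o|o)}$$

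has Perron eigenvector $\psi(y)=1/\pi(o|y)$ with eigenvalue $\sigma=1/\pi(o|o)$, and $\pi(y|w)=W(w,y)\psi(y)/(\sigma\psi(w))$. The Perron eigenvalue and normalized eigenvector are smooth functions of a positive matrix. This formula is therefore Lipschitz on the compact convex set where every $b_w\in P_{\kappa^2}$. □

### A.9 *Proof of Proposition 1*

The law of the next $s$ outcomes is a product of $s$ transition kernels. Replace $\pi$ by $\bar\pi_t$ one factor at a time, and then do so again within each of the resulting terms. This writes the difference between the laws under $\pi$ and $\bar\pi_t$ as a sum of $s$ terms that are linear in $\pi-\bar\pi_t$, plus $\binom s2$ terms in which two factors are $\pi-\bar\pi_t$ and the rest are stochastic.

The linear terms integrate to zero under $\mu_t$. Each of the others has expected $\ell^1$ norm at most $v_t$. The Bayesian and anticipated-utility laws of the next $s$ outcomes are therefore within $\binom s2v_t/2$ in total variation. The two values of any plan differ by at most

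$$(1-\beta)\sum_{s\ge1}\beta^{s-1}\binom s2\frac{v_t}2=\frac{\beta v_t}{2(1-\beta)^2}.$$

Following the anticipated-utility plan thus loses at most twice this amount, and continuing optimally after its first action loses no more. By Cauchy–Schwarz, $v_t\le\chi_t$ in the i.i.d. case, and $v_t\le k\sum_{w,y}\operatorname{Var}_{\mu_t}\pi(y|w)$ in general. Theorems 4 and 5 give the bound on the expected loss.

For sharpness, take the coin example that follows Theorem 4. In each period, offer at price $9/16$ a bet that pays 1 if the next two outcomes agree. When the counts are tied, the Bayesian assigns this event probability $5/8$, while the anticipated-utility agent assigns it $1/2$ and declines. A fixed positive loss thus occurs at even dates with probability of order $t^{-1/2}$. □

### A.10 *Proof of Proposition 2*

Doubt is bounded, so we may assume that $T$ is large. Let $M=3\log T$ and

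$$\xi'_{t+1}=\xi_{t+1}\mathbf 1\{|\xi_{t+1}|\le M\}+\mathbb E_t\big[\xi_{t+1}\mathbf 1\{|\xi_{t+1}|>M\}\big].$$

The moment condition gives $\mathbb E_t[|\xi_{t+1}|^2\mathbf 1\{|\xi_{t+1}|>M\}]\le KM^2e^{-M}\le1/T$. Hence $\xi'_{t+1}$ has the same conditional mean as $\xi_{t+1}$, norm at most $M+1$, and conditional second-moment matrix at least $(\eta/2)I$.

Outside an event of probability at most $KT^{-2}$, the partial sums of $\xi$ and $\xi'$ differ by at most 1 up to date $T$. By Lemma 1(a), after rescaling $X$, the corresponding values of doubt then differ by a bounded factor.

Now use the increments $\xi'/(M+1)$ and the parameters $(M+1)x$. This leaves the posteriors unchanged and can only increase doubt. Theorem 1′ and the calculation in (6) bound the expected supremum by a power of $\log T$ times $CT^{-c}$. Reducing $c$ absorbs the logarithm. □
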